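# A Short Proof of Whittle Indexability for User Association in the Presence of Jamming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chine, Jagtiani, Nalavade and Kasbekar studied the assignment of arriving users to base stations whose channels may be jammed. Their model has Bernoulli arrivals, several departure opportunities per slot and a linear holding cost. Their main theorem is that the average-cost problem is Whittle indexable. We give a short, self-contained proof. One chain of inequalities shows that the value function is non-decreasing and convex. The same chain shows that the marginal cost of acceptance in a state always lies between the tax and a number that does not depend on the tax. That number is therefore the Whittle index, and it is obtained from one finite linear system. The proof needs no stationary distributions and no stability condition. It covers all parameter values except when a user arrives in every slot and each slot has a single mini-slot. In that case we show that the statement is false.

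## I. Introduction

A user entering a dense wireless network can often be served by several base stations (BSs). The choice among them, called *user association*, affects the delay of that user and of later ones. A good choice must account for the load of each BS and, if an attacker is present, for the chance that its channel is jammed.

Chine et al. [1] modeled this choice as a restless bandit problem. Following Whittle [2], they attach an index to the state of each BS and send each user to a BS of smallest index. The rule is defined only if the problem is *indexable*: raising the tax on rejection must shrink the set of states in which an isolated BS rejects, from all states to none. This is the main theorem of their paper [1, Theorem 2].

We prove that theorem by a direct argument. In state $x$, a BS compares the tax $\lambda$ with the marginal cost $h$ of acceptance. The difficulty is that $h$ itself depends on $\lambda$. We exhibit a number $W(x)$, independent of $\lambda$, such that

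$$h \text{ always lies between } \lambda \text{ and } W(x),$$

with $h=\lambda$ only when $\lambda=W(x)$. Comparing $\lambda$ with $h$ is then the same as comparing it with $W(x)$. This gives indexability and the index together.

The only restriction is that the arrival probability $p$ and the number $M$ of mini-slots are not both equal to $1$. It follows from the stability condition of [1], and it cannot be removed.

Section II discusses earlier work, and Section III states the model. Section IV sets up the dynamic programming equation (DPE). Sections V and VI treat the value function and the threshold property. Indexability is proved in Section VII, the index is computed in Section VIII, and Section IX concludes.

## II. Related Work

As the survey [3] explains, most indexability proofs show that threshold policies are optimal and then that the best threshold is monotone in the tax. The shortest version of this route that we know is due to Ayesta, Gupta and Verloop [4], [5]. When a queue grows by at most one per step, a stationary policy started from an empty queue behaves like a threshold policy. Indexability then follows if the stationary acceptance probability is strictly increasing in the threshold [5, Proposition 2]. That hypothesis must be checked for each model, and their index formula needs a second monotonicity condition [5, Proposition 3]. The partial conservation laws of Niño-Mora [6] likewise require a positivity check and a monotonicity check. Our proof needs none of these checks. It also determines the minimizing action in transient states, which a comparison of stationary costs does not see.

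Several of our ingredients are classical. Propagating convexity through value iteration is standard in admission control [7], [8]. The passage from discounted to average cost is the usual vanishing discount argument, as in [9]. Our index is the expected holding cost of an extra user who is served only by spare capacity, multiplied by $p$. Hassin [10] and Wang [11] used such a lowest-priority customer to find socially optimal thresholds in queues with exponential service. Our contribution is the two-sided comparison in Section VII, which turns this quantity into a proof of indexability when departures occur in batches.

The closest work is [1], which builds on Whittle index analyses of processor sharing [12] and of user association without jamming [13], [14]. It proves monotonicity, convexity and the threshold property by three separate case analyses, with six cases for convexity. It then applies a theorem on minimizers of submodular functions to the stationary cost of threshold policies. For submodularity it refers to [14], and for the DPE to [12]. Here Lemma 1 replaces the three case analyses, submodularity is not needed, and the DPE is derived in full. No result of these papers is used.

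## III. System Model and Problem Formulation

The model is that of [1]. There are $K$ BSs, and each time slot consists of $M\ge1$ mini-slots. The number $A_n\in\{0,1\}$ of arrivals in slot $n$ has mean $p\in[0,1]$.

In each slot, BS $i$ is jammed with probability $q_i\in(0,1)$. Its number $S_n^i$ of departure opportunities is $\mathrm{Binomial}(M,r_i)$ if it is jammed and $\mathrm{Binomial}(M,r_i')$ otherwise, where $0\le r_i<r_i'\le1$. Arrivals and departure opportunities are independent of each other and across slots. The number of users at BS $i$ takes values in $\mathbb N=\{0,1,\dots\}$ and obeys

$$X_{n+1}^i=(X_n^i-S_n^i)^+ + u_n^iA_n, \tag{1}$$

where $u_n^i=1$ means acceptance and $u_n^i=0$ means rejection. Each user at BS $i$ costs $C_i>0$ per slot. The network minimizes its long-run average cost subject to $\sum_i u_n^i=1$.

Whittle's relaxation replaces this constraint by a tax $\lambda\in\mathbb R$ on rejection, which separates the BSs. We fix one BS and drop the index $i$. Its problem is to minimize

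$$\limsup_{N\to\infty}\frac1N\sum_{n=0}^{N-1}\mathbb E\big[CX_n+\lambda(1-u_n)\big]. \tag{2}$$

As in the DPE of [1], the action $u_n$ is chosen before $(S_n,A_n)$ is revealed. We write $(S,A)$ for a generic copy of this pair. Note that $\mathbb P(S=M)>0$.

A state is *passive* if rejection attains the minimum in the DPE for (2), and *active* if acceptance does. The problem is *Whittle indexable* if, for every BS, the passive set decreases from $\mathbb N$ to $\emptyset$ as $\lambda$ increases from $-\infty$ to $\infty$. The *Whittle index* of a state is the tax at which it is both active and passive.

## IV. Dynamic Programming Equation

Fix $\lambda$. For $V:\mathbb N\to\mathbb R$, $\alpha\in(0,1]$ and $u\in\{0,1\}$, let

$$Q_u(x)=Cx+\lambda(1-u)+\alpha\,\mathbb E\,V\big((x-S)^++uA\big),\qquad T_\alpha V=\min(Q_0,Q_1).$$

The DPE for (2), which is equation (11) of [1], reads

$$V+\eta=T_1V, \tag{3}$$

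where $\eta$ is a constant.

For $\alpha<1$, let $V^\alpha$ be the optimal $\alpha$-discounted cost and put $\bar V^\alpha=V^\alpha-V^\alpha(0)$. In [1], the value function is the limit of $\bar V^\alpha$ as $\alpha\uparrow1$. We call any pointwise limit of $\bar V^\alpha$ along a sequence $\alpha_k\uparrow1$ a *value function*. Theorem 1 will show that all such limits give the same active and passive states.

Write $\Delta f(x)=f(x+1)-f(x)$, and define the order-preserving linear maps

$$Hf(x)=p\,\mathbb E\,f\big((x-S)^+\big),\qquad L_uf(x)=\mathbb E\big[f(x-S+uA)\,;\,S\le x\big].$$

The last expectation is restricted to the event $S\le x$. With $g=\Delta V$, we have

$$Q_1(x)-Q_0(x)=\alpha Hg(x)-\lambda, \tag{4}$$

$$\Delta Q_u(x)=C+\alpha L_ug(x). \tag{5}$$

Identity (4) follows by conditioning on $A$. Identity (5) holds because $(x+1-S)^+-(x-S)^+$ equals $1$ if $S\le x$ and $0$ otherwise.

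## V. Structural Properties of Value Function

Let $\mathcal V$ be the set of functions $V$ for which $\Delta V$ is non-negative and non-decreasing. It is closed under pointwise limits.

**Lemma 1.** *If $V\in\mathcal V$ and $\alpha\in(0,1]$, then for all $x$,*

$$0\le\Delta Q_0(x)\le\Delta(T_\alpha V)(x)\le\Delta Q_1(x)\le\Delta Q_0(x+1). \tag{6}$$

*In particular, $T_\alpha V\in\mathcal V$.*

*Proof.* Since $g=\Delta V$ is non-negative and non-decreasing, and $0\le A\le1$,

$$0\le L_0g(x)\le L_1g(x)\le L_0g(x+1).$$

By (5), this gives $0\le\Delta Q_0(x)\le\Delta Q_1(x)\le\Delta Q_0(x+1)$. If $u$ and $v$ are minimizing actions at $x$ and $x+1$ respectively, then $\Delta Q_v(x)\le\Delta(T_\alpha V)(x)\le\Delta Q_u(x)$. This completes (6). ∎

The next lemma is routine and is included to keep the proof self-contained.

**Lemma 2.** *A value function exists for every $\lambda$. Every value function belongs to $\mathcal V$ and solves (3). The constant $\eta$ is the minimum of (2), and it is attained by always choosing a minimizing action in (3).*

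*Proof.* The optimal discounted cost over $N$ slots is $T_\alpha^N0$. Since $X_n\le X_0+n$, the discounted cost after slot $N$ tends to zero uniformly over policies. Hence $T_\alpha^N0\to V^\alpha$ pointwise. The expectations in $T_\alpha$ are finite sums, so $V^\alpha=T_\alpha V^\alpha$. By Lemma 1, $V^\alpha\in\mathcal V$.

Take $V=V^\alpha$ and $g=\Delta V^\alpha$, and put $g(-1)=0$ and $\sigma=\mathbb P(S\ge1)>0$. By (4), $Q_0-|\lambda|\le V^\alpha\le Q_0$. So (5) gives

$$g(x)\le|\lambda|+C+L_0g(x)\le|\lambda|+C+(1-\sigma)g(x)+\sigma g(x-1).$$

Thus $0\le g(x)\le(x+1)(|\lambda|+C)/\sigma$ for all $\alpha<1$, and a diagonal argument yields a value function.

Now let $V=\lim_k\bar V^{\alpha_k}$ be any value function. Then $V\in\mathcal V$ and $V\ge0$. Passing to the limit in $\bar V^\alpha+(1-\alpha)V^\alpha(0)=T_\alpha\bar V^\alpha$ gives (3), with $\eta=\lim_k(1-\alpha_k)V^{\alpha_k}(x)$ for every $x$.

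Let $c_n$ be the expected cost in slot $n$ of a policy started at $x$. For a policy that uses minimizing actions, (3) telescopes to $\sum_{n<N}c_n\le N\eta+V(x)$. For any policy, the Abelian inequality for sequences bounded below gives

$$\limsup_{N\to\infty}\frac1N\sum_{n<N}c_n\ \ge\ \limsup_{\alpha\uparrow1}\,(1-\alpha)\sum_{n\ge0}\alpha^nc_n.$$

The right side is at least $\eta$, because $\sum_n\alpha^nc_n\ge V^\alpha(x)$. ∎

## VI. Threshold Behavior of Optimal Policy

From now on, $\alpha=1$, $V$ is a value function and $g=\Delta V$. By (4), a state $x$ is passive if and only if $\lambda\le Hg(x)$, and active if and only if $\lambda\ge Hg(x)$.

**Lemma 3.** *Every state above a passive state is passive. Every state below an active state is active.*

*Proof.* The function $g$ is non-decreasing, hence so is $Hg$. ∎

## VII. Whittle Indexability

Fix a state $x$. Define a non-negative matrix $B_x$, acting on functions $f$ on $\{0,\dots,x\}$, by

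$$B_xf(y)=\begin{cases}L_1f(y),&y<x,\\ L_0f(x),&y=x.\end{cases}$$

The right side involves only $f(0),\dots,f(x)$. Set

$$G_x=C\sum_{n\ge0}B_x^n\mathbf 1,\qquad W(x)=HG_x(x)=p\,\mathbb E\,G_x\big((x-S)^+\big). \tag{7}$$

None of $B_x$, $G_x$ and $W(x)$ depends on $\lambda$.

**Lemma 4.** *Suppose $(p,M)\ne(1,1)$. Then $G_x$ is finite. Moreover, $f\le C\mathbf 1+B_xf$ implies $f\le G_x$, and $f\ge C\mathbf 1+B_xf$ implies $f\ge G_x$.*

*Proof.* The hypothesis and $\mathbb P(S=M)>0$ give $\rho:=\mathbb P(S>A)>0$. The matrix $B_x$ describes a Markov chain on $\{0,\dots,x\}$ that is killed when $S$ exceeds its current state. In a step with $S>A$, the chain is killed or moves strictly down. So from any state it is killed within $x+1$ steps with probability at least $\rho^{x+1}$. Hence $B_x^n\to0$ geometrically, and $G_x$ is finite. Both implications follow by iterating the assumed inequality. ∎

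**Theorem 1.** *Suppose $(p,M)\ne(1,1)$. For every tax $\lambda$, a state $x$ is passive if and only if $\lambda\le W(x)$, and active if and only if $\lambda\ge W(x)$. Consequently, the problem is Whittle indexable, and $W(x)$ is the unique Whittle index of $x$.*

*Proof.* By (3), $g=\Delta\min(Q_0,Q_1)$. So (5) and (6) give

$$C+L_0g(y)\ \le\ g(y)\ \le\ C+L_1g(y)\qquad\text{for all }y. \tag{8}$$

The left inequality is an equality if $y$ and $y+1$ are both passive. The right one is an equality if both are active.

Suppose $x$ is passive. By Lemma 3, so is $x+1$, and the left inequality is an equality at $y=x$. Using the right inequality for $y<x$, we get $g\le C\mathbf 1+B_xg$ on $\{0,\dots,x\}$. Lemma 4 gives $g\le G_x$ there, so

$$\lambda\le Hg(x)\le W(x). \tag{9}$$

Suppose $x$ is active. By Lemma 3, so are all smaller states, and the right inequality is an equality for $y<x$. Using the left inequality at $y=x$, we get $g\ge C\mathbf 1+B_xg$ on $\{0,\dots,x\}$. Lemma 4 gives $g\ge G_x$ there, so

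$$\lambda\ge Hg(x)\ge W(x). \tag{10}$$

If $x$ is not passive, then (10) holds with its first inequality strict, so $\lambda>W(x)$. If $x$ is not active, then (9) likewise gives $\lambda<W(x)$. This proves both equivalences.

The passive set is therefore $\{x:W(x)\ge\lambda\}$. Since $0\le W(x)<\infty$ for every $x$, it equals $\mathbb N$ for $\lambda\le0$ and decreases to $\emptyset$ as $\lambda\to\infty$. ∎

*Remark 1 (the hypothesis is necessary).* Let $p=M=1$. Lemmas 1–3 and (8) remain valid. If state $2$ were active, we would have

$$g(1)=C+L_1g(1)=C+\mathbb E\,g(2-S)\ge C+g(1),$$

which is impossible. So state $2$ is passive for every tax, and the passive set does not decrease to $\emptyset$. This case violates the stability condition $p<M(qr+(1-q)r')$ of [1, Theorem 1]. Thus Theorem 1 covers every BS that satisfies that condition, and every other BS for which the statement is true.

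*Remark 2 (extensions).* The binomial form of $S$ was not used. The proof applies to any bounded $\mathbb N$-valued $S$ with $\mathbb P(S>A)>0$. It also applies to the discounted problem, with $V^\alpha$, $\alpha L_u$ and $\alpha H$ in place of $V$, $L_u$ and $H$.

## VIII. Whittle Index Computation

In [1], the index is approximated by an iteration on $\lambda$ that solves a linear system at every step. By (7), one system gives it exactly. Solve the $x+1$ equations

$$(I-B_x)G_x=C\mathbf 1$$

and take $W(x)=p\,\mathbb E\,G_x((x-S)^+)$. The system is banded, since row $y$ involves only states from $y-M$ to $y+1$. For $x=0$ it gives

$$W(0)=\frac{pC}{1-q(1-r)^M-(1-q)(1-r')^M}.$$

The formula has a simple meaning. Start the BS with $y\le x$ users, and let it accept only in states below $x$. Then $G_x(y)/C$ is the expected number of slots up to and including the first one with an unused departure opportunity. This is the expected stay of the extra user mentioned in Section II.

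As an example, take $M=C=1$ and $p=\mathbb P(S=1)=1/2$. Then $G_0=2$ and $G_1=(3,5)$, so $W(0)=1$ and $W(1)=2$. The policies with acceptance sets $\emptyset$, $\{0\}$ and $\{0,1\}$ have average costs $\lambda$, $(1+\lambda)/2$ and $1+\lambda/4$. Consecutive costs agree at $\lambda=1$ and $\lambda=2$, as Theorem 1 predicts.

## IX. Conclusions and Future Work

For $(p,M)\ne(1,1)$, indexability of the user association problem of [1] follows from the chain of inequalities (6) and a comparison with one finite linear system. The same argument gives the index, and the statement fails in the one remaining case.

The proof relies on having at most one arrival per slot, both in the last inequality of (6) and in confining $B_x$ to $\{0,\dots,x\}$. It would be interesting to find an equally short argument for batch arrivals, such as those in [14].
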